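\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Binary compressed sensing matrices of optimal size: Construction beyond Euler Squares and matching bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary matrices with the Restricted Isometry Property (RIP) allow sparse signals to be compressed by additions alone. The usual constructions, including the one from Euler Squares, obtain the RIP from a bound on coherence. The present work controls the average overlap in small sets of columns instead, and thereby reaches the best possible size. Fix the RIP constant $\delta$, let the order $s$ be large, and write the row size as $m=\rho(s/\delta)^2$ with $\rho\ge1$. For fixed $\rho$ not divisible by $4$, we show that the largest column size is $\Theta(s^{\lfloor\rho/4\rfloor+2})$. Euler Squares give the exponent $2$, and DeVore's matrices give $\lfloor\sqrt\rho\rfloor+1$. When the column size $M$ is superpolynomial in $s$, we show that $(4+o(1))(s/\delta)^2\log M/\log s$ rows are necessary and sufficient. The matrices are computed deterministically in time $M^{O(\log s)}$. For small column weight $k$, we also give a closed formula that enlarges Euler Square matrices by the optimal factor $\Theta(k)$, with the same density and nearly the same RIP constants.
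\end{abstract}

\begin{IEEEkeywords}
Compressed Sensing, RIP, Binary sensing matrices, Euler Squares, Johnson bound, Derandomization.
\end{IEEEkeywords}

\section{Introduction}
Compressed Sensing (CS) studies how a long sparse vector can be reconstructed from a short list of linear measurements. E. Cand\`es \cite{candes} has shown that $l_1$ minimization does this stably when the measurement matrix has the Restricted Isometry Property (RIP). A basic design question is therefore how many columns such a matrix can have, once its row size and the sparsity are prescribed.

For matrices with entries $0$ and $1$, this question has been approached through polynomials, codes and designs \cite{devore,amini,li,porat}. R. R. Naidu, P. Jampana and C. S. Sastry \cite{naidu} have used Euler Squares to treat every row size $m$ other than a prime or the square of a prime. Their matrices have $k$ ones per column, coherence $1/k$ and $c(m/k)^2$ columns, where $1\le c<2$ and $k$ is dictated by the factorization of $m$. They satisfy the RIP of order $s$ with constant $(s-1)/k$.

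In the present work we determine how far the column size in this RIP guarantee can be raised. The contributions are the following:
\begin{itemize}
\item For large $s$ and every row size $m\ge(s/\delta)^2$, we construct a binary matrix of RIP order $s$ and constant $\delta$ with about $s^{\lfloor\rho/4\rfloor+2}$ columns, where $\rho=m\delta^2/s^2$ (Theorem~\ref{thm:main}).
\item No binary matrix has a better exponent, even if its columns have unequal weights (Theorem~\ref{thm:upper}).
\item At the column weight $k$ of an Euler Square matrix, and for $m\ge64k^7$, a closed formula gives $\Omega(\epsilon^2k)$ times as many columns. The RIP constants grow by at most $\epsilon$ (Theorem~\ref{thm:ext}).
\end{itemize}
The gain has a simple source. Coherence charges every pair of columns with the worst overlap. The RIP of a large order is sensitive only to the average overlap among many columns. Large overlaps are hard to exclude one pair at a time, but they can be kept from clustering.

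Section~\ref{sec:2} fixes the notation and reviews earlier results. Section~\ref{sec:3} contains the constructions, and Section~\ref{sec:4} proves the matching bounds. Section~\ref{sec:5} compares the sizes with those previously known, and Section~\ref{sec:6} says what remains open.

\section{Sparse recovery from binary measurements}\label{sec:2}
\subsection{On coherence and the RIP}
Let $\Phi$ be an $m\times M$ matrix without zero columns, and let $\Phi_0$ be obtained by scaling each column to unit Euclidean norm. We write $\delta_s(\Phi)$ for the least $\delta$ such that
\[
(1-\delta)\|x\|_2^2\le\|\Phi_0x\|_2^2\le(1+\delta)\|x\|_2^2
\]
for all $x$ with at most $s$ nonzero entries. If $\delta_{2s}(\Phi)<\sqrt2-1$, then every such $x$ is the unique vector of least $l_1$ norm with measurements $\Phi_0x$ \cite{candes}. The coherence $\mu$ is the largest absolute inner product of two distinct columns of $\Phi_0$, and $\delta_s(\Phi)\le(s-1)\mu$.

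In a binary matrix, the \emph{weight} of a column is its number of ones, and the \emph{overlap} of two columns is their inner product. A column \emph{contains} a row if it has a one there. For $s\ge2$ and $0<\delta<1$, let $M^*(m,s,\delta)$ be the largest column size of a binary matrix with $m$ rows and $\delta_s\le\delta$. Throughout,
\[
\rho=m\delta^2/s^2 .
\]

\subsection{Existing constructions and bounds}
R. DeVore \cite{devore} has constructed binary matrices of size $q^2\times q^{r+1}$ and coherence $r/q$ for prime powers $q$. They coincide with the superimposed codes of W. Kautz and R. Singleton \cite{ks}. A. Amini and F. Marvasti \cite{amini} have used optical orthogonal codes, and S. Li et al. \cite{li} have used algebraic curves. P. Sasmal et al. \cite{ges} have extended \cite{naidu} to Generalized Euler Squares, which give size $nk\times n^{j+1}$ and coherence $j/k$. E. Porat and A. Rothschild \cite{porat} have derandomized the Gilbert--Varshamov bound, which gives binary matrices with $O(\mu^{-2}\log M)$ rows in polynomial time. Z. Allen-Zhu et al. \cite{agr} have analyzed the RIP of random sparse binary matrices directly, and in the Euclidean norm they obtain $O(s^2\log M)$ rows.

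For fixed $\delta$, the best row size for a binary RIP matrix that we know of, random or deterministic, is thus
\begin{equation}\label{eq:old}
m=O\!\left(s^2\min\left\{\log M,\Big(\frac{\log M}{\log s}\Big)^2\right\}\right).
\end{equation}
J. Nelson et al. \cite{nnw} discuss the corresponding bound for coherence and its distance from the lower bound of N. Alon \cite{alon}. On the negative side, V. Chandar \cite{chandar} has proved that binary RIP matrices need $\Omega(\min\{s^2,M\})$ rows. J. Nelson and H. Nguyen \cite{nn} have bounded from below the number of nonzero entries per column of an RIP matrix.

Two other lines of work have different aims. With signed or complex entries, explicit RIP matrices can have far fewer than $s^2$ rows, as shown by J. Bourgain et al. \cite{bourgain} and by C. K\"ummerle and D. Mixon \cite{km}. Binary matrices from expanders support $l_1$ recovery with far fewer rows, through an $l_1$ analogue of the RIP \cite{berinde}. Our subject, like that of \cite{naidu,devore}, is the Euclidean RIP for binary matrices.

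\section{Arrays of $k$-ads for constructing CS matrices}\label{sec:3}
\subsection{Arrays and their overlaps}
A \emph{$k$-ad} is a word of length $k$ over $n$ symbols. As in \cite{ks,naidu}, an array of $M$ $k$-ads defines an $nk\times M$ binary matrix $\Phi=(\phi_{iu})$. The rows form $k$ blocks of size $n$, and column $u$ has a single one in block $l$, at the $l$-th symbol of the $u$-th $k$-ad. An Euler Square of index $n,k$ supplies $n^2$ $k$-ads with overlaps at most $1$.

Fix an integer $b\ge2$. For a set $T$ of columns, let $\lambda_i(T)$ be the number of columns of $T$ that contain row $i$, and put
\[
Y(T)=\sum_{i:\ \lambda_i(T)\le b}\binom{\lambda_i(T)}2 .
\]
When $|T|\le b$, this is the sum of the overlaps of all pairs in $T$. For larger sets, crowded rows are left out. The first lemma bounds the exponential moment of $Y(T)$.

\begin{lemma}\label{lem:mgf}
Let all symbols of the array be independent and uniform. If $|T|\le r$ and $\theta>0$, then
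\[
\ln\E\,e^{\theta Y(T)}\le k\sum_{h=2}^{b}\binom rh\frac{e^{\theta\binom h2}-1}{n^{h-1}} .
\]
\end{lemma}
\begin{proof}
The blocks are independent, so we may take $k=1$. For $B\subseteq T$ with $2\le|B|\le b$, put $g(B)=e^{\theta\binom{|B|}2}-1$. Partition $T$ according to the symbol. Then $e^{\theta Y(T)}$ is the product of $1+g(B)$ over the classes $B$ with $2\le|B|\le b$. Expanding the product gives
\[
e^{\theta Y(T)}\le\sum_{\mathcal B}\prod_{B\in\mathcal B}g(B)\,\mathbf 1[B\text{ has only one symbol}],
\]
where $\mathcal B$ runs over all families of disjoint subsets of $T$ with sizes between $2$ and $b$, including the empty family. For disjoint sets these events are independent, with probabilities $n^{1-|B|}$. The expectation is therefore at most $\prod_B(1+g(B)n^{1-|B|})$. Now use $1+y\le e^y$.
\end{proof}

Let $x$ be an $s$-sparse unit vector, and put
\[
p_u=\frac{|x_u|}{\sqrt s},\quad P_i=\sum_u\phi_{iu}p_u,\quad Q_i=\sum_{u\ne v}\phi_{iu}\phi_{iv}p_up_v ,
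\]
where the last sum is over ordered pairs. Then $\|p\|_1\le1$ and $\|p\|_2^2=1/s$. Hence
\begin{equation}\label{eq:PQ}
P_i^2-1/s\le Q_i\le P_i^2\le P_i .
\end{equation}
Expanding $\|\Phi x\|_2^2$ gives
\begin{equation}\label{eq:rip}
\big|\,\|\Phi_0x\|_2^2-1\big|\le\frac sk\sum_iQ_i .
\end{equation}

The next lemma estimates this sum from sets much smaller than $s$. Passing from a small order to a large one is an idea of P. Koiran and A. Zouzias \cite{kz}; see also \cite{dkwb}. Our proof samples columns, as in Maurey's empirical method.

\begin{lemma}\label{lem:sample}
Let $r\ge b$. Suppose that all overlaps are at most $A$, and that $Y(T)\le a\binom r2$ whenever $|T|\le r$. Then, for every $\tau>0$,
\begin{equation}\label{eq:light}
\Big(1-\frac{r\tau}{b-1}\Big)\sum_{i:\ P_i\le\tau}Q_i\le a+\frac{2rA}s .
\end{equation}
If $r=b$, then also
\begin{equation}\label{eq:all}
\sum_iQ_i\le a+\frac{2bA}s .
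\end{equation}
\end{lemma}
\begin{proof}
Make $r$ independent draws. Each gives column $u$ with probability $p_u$ and is blank with probability $1-\|p\|_1$. Let $T$ be the set of columns drawn. Call an unordered pair of draws \emph{good for row $i$} if it gives two distinct columns containing $i$, neither column occurs in another draw, and at most $b-2$ other draws contain $i$.

If row $i$ has a good pair, then $\lambda_i(T)\le b$. Different good pairs for $i$ give different pairs of columns. The total number of good pairs, over all rows, is thus at most $Y(T)\le a\binom r2$. By symmetry, the first two draws are good for at most $a$ rows in expectation.

Suppose that the first two draws give distinct columns $u,v$ containing $i$. One of them is drawn again with probability at most $r(p_u+p_v)$. Let $\kappa_i$ be the probability that at least $b-1$ of the other draws contain $i$. For any set $I$ of rows we obtain
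\[
a\ge\sum_{i\in I}(1-\kappa_i)Q_i-rA\sum_{u\ne v}p_up_v(p_u+p_v).
\]
The last sum is at most $2\|p\|_1\|p\|_2^2\le2/s$. Markov's inequality gives $\kappa_i\le rP_i/(b-1)$, which proves (\ref{eq:light}). If $r=b$, then $\kappa_i=0$, which proves (\ref{eq:all}).
\end{proof}

\subsection{Deterministic constructions via average overlaps}
We first prescribe the column weight. In the bound below, $j$ accounts for rows that are shared by many columns of the support, and $k/n$ is the mean overlap of two unrelated columns.

\begin{theorem}\label{thm:weight}
Let $1/\eta\ge100$ be an integer. There are $c>0$ and $s_0$, depending only on $\eta$, with the following property. For all positive integers $s,n,k,j$ with
\[
s\ge s_0,\qquad s\le n\le e^{s^{1/4}},\qquad k\le jn,
\]
there is an array of $M\ge c\,s\,n^{j+1}$ $k$-ads on $n$ symbols whose matrix satisfies
\[
\delta_s(\Phi)\le(1+9\eta)\,\frac sk\Big(j+\frac kn\Big).
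\]
It can be computed deterministically in time $M^{O_\eta(\log n)}$.
\end{theorem}
\begin{proof}
Throughout, $s$, and hence $n$, is sufficiently large in terms of $\eta$. Put $w=j+k/n$, so that $1\le j\le w\le2j$. Let $\theta=\ln(1+\eta)$, so that $\eta/(1+\eta)\le\theta\le\eta$. Let $b$ be the largest integer with $\theta b\le2(1-\eta)\ln n$, and let $R=1+(b-1)/\eta$. Both $b$ and $R$ are $\Theta_\eta(\ln n)$, and
\begin{equation}\label{eq:b}
\theta(b-1)\ge2(1-2\eta)\ln n\ge\frac{2\ln n}{1+3\eta}.
\end{equation}
Define the constants $h_0=240\eta^{-5}$ and $\gamma=\eta^2h_0^{-2-3/\eta}$, and take
\[
M=\begin{cases}n^{j+2}&\text{if }j\ge3/\eta,\\ \lfloor\gamma s\,n^{j+1}/2\rfloor&\text{if }j<3/\eta.\end{cases}
\]
In both cases $\gamma sn^{j+1}/4\le M\le n^{j+2}$. For $r\in\{b,R\}$ put
\[
a_r=(1+3\eta)\Big(\frac kn+(j+3)\frac{b-1}{r-1}\Big).
\]
We shall find an array with two properties:
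\begin{itemize}
\item[(A)] $Y(T)\le a_r\binom r2$ for $r\in\{b,R\}$ and all $|T|\le r$.
\item[(B)] If $j<3/\eta$, then any $j+1$ rows are contained together in at most $\gamma s$ columns.
\end{itemize}

\emph{Estimates for a random array.} Let $r\in\{b,R\}$; note that $r\le n^{\eta/2}$. In the sum of Lemma~\ref{lem:mgf}, the term $h=2$ equals $\binom r2\eta/n$. A term with $3\le h\le b$ is at most
\[
r\big(re^{\theta h/2}/n\big)^{h-1}\le R\,\big(n^{\eta/2+(1-\eta)h/b-1}\big)^{h-1}.
\]
If $h\le b/8$, the last bracket is at most $n^{-3/4}$. If $h>b/8$, it is at most $n^{-\eta/2}$, and $h-1\ge3/\eta$. Each such term is thus at most $Rn^{-3/2}$, and their sum is at most $\eta^2/n$. Since $\eta+\eta^2\le(1+3\eta)\theta$, we get
\[
\ln\E\,e^{\theta Y(T)}\le\theta(1+3\eta)\frac kn\binom r2\qquad(|T|\le r).
\]
Together with (\ref{eq:b}), this yields
\[
\E\,(1+\eta)^{Y(T)-a_r\binom r2}\le n^{-r(j+3)}\le(nM)^{-r}.
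\]
There are at most $M^r$ nonempty sets $T$ with $|T|\le r$, so these expectations sum to at most $n^{-r}$.

Suppose that $j<3/\eta$. For a set $I$ of $j+1$ rows, let $Z(I)$ count the columns containing all of $I$. It is binomial with mean at most $Mn^{-j-1}\le\gamma s/2$. Hence $\E\,2^{Z(I)-\gamma s}\le(\sqrt e/2)^{\gamma s}$. There are at most $(nk)^{j+1}=e^{O_\eta(s^{1/4})}$ sets $I$, so the sum of these expectations tends to zero as $s$ grows.

\emph{Choosing the symbols.} Let
\begin{align*}
U={}&\sum_{r\in\{b,R\}}\ \sum_{1\le|T|\le r}(1+\eta)^{Y(T)-\lfloor a_r\binom r2\rfloor}\\
&+\sum_I2^{Z(I)-\lfloor\gamma s\rfloor},
\end{align*}
where the last sum is omitted if $j\ge3/\eta$. The floors cost a factor of at most $2$, so $\E\,U<1$. We apply the method of conditional expectations \cite{as}, which is also the tool of \cite{porat}. Fix the $Mk$ symbols one by one, each time choosing a value that minimizes the conditional expectation of $U$. The final array has $U<1$, so it satisfies (A) and (B).

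The conditional expectation of a term indexed by $T$ factors over the blocks, and each factor is an average over at most $n^R$ completions. That of a term indexed by $I$ factors over the columns. All these numbers are rational, of bit length polynomial in $M$. Since $n,k\le M$, the total time is $M^{O(R)}$.

\emph{Verifying the RIP.} By (\ref{eq:rip}), it suffices to prove $\sum_iQ_i\le(1+9\eta)w$. Since $w+3\le4w$ and $j+3\le4j$,
\[
a_b=(1+3\eta)(w+3)\le4.2w,\qquad a_R\le k/n+5\eta w.
\]
Property (A), applied to two columns, bounds all overlaps by $A=a_b\binom b2$. As $Rb^2=O_\eta(s^{3/4})$, we have $2RA/s\le\eta w$. Now (\ref{eq:all}) gives
\begin{equation}\label{eq:crude}
\sum_iQ_i\le(1+3\eta)(w+3)+\eta w\le5w .
\end{equation}

\noindent\textbf{Case 1:} $j\ge3/\eta$. Then $w+3\le(1+\eta)w$, and the first inequality in (\ref{eq:crude}) gives $\sum_iQ_i\le(1+6\eta)w$.

\noindent\textbf{Case 2:} $j<3/\eta$. Put $\tau=\eta^2/2$ and $H=\{i:P_i>\tau\}$. Since $R\tau/(b-1)\le\eta$, inequality (\ref{eq:light}) with $r=R$ gives
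\begin{equation}\label{eq:out}
\sum_{i\notin H}Q_i\le\frac{k/n+6\eta w}{1-\eta}\le\frac kn+8\eta w .
\end{equation}
By (\ref{eq:PQ}), each $i\in H$ has $Q_i\ge\tau^2/2=\eta^4/8$. Since $5w\le30/\eta$, it follows from (\ref{eq:crude}) that $|H|\le h_0$.

Call a column exceptional if it contains more than $j$ rows of $H$. By (B), there are at most $h_0^{j+1}\gamma s\le\eta^2s/h_0^2$ such columns. By the Cauchy--Schwarz inequality, their values $p_u$ sum to at most $\eta/h_0$. Therefore
\[
\sum_{i\in H}Q_i\le\sum_{i\in H}P_i\le j\|p\|_1+h_0\cdot\frac\eta{h_0}\le j+\eta .
\]
Adding (\ref{eq:out}) completes the proof.
\end{proof}

For a given row size $nk$, the bound of Theorem~\ref{thm:weight} is smallest when $k/n=j$. This choice leads to our main result, which places no arithmetic condition on $m$.

\begin{theorem}\label{thm:main}
For $\delta,\epsilon\in(0,1)$ there are $c>0$ and $s_0$ such that the following holds. For every $s\ge s_0$ and every integer $m\ge(s/\delta)^2$, there is a binary matrix $\Phi$ of size $m\times M$, with columns of equal weight, such that $\delta_s(\Phi)\le\delta$ and
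\[
M\ge c\,s^{\lfloor(1-\epsilon)\rho/4\rfloor+2}.
\]
It can be computed deterministically in time $M^{O_{\delta,\epsilon}(\log s)}$.
\end{theorem}
\begin{proof}
Put $j=\lfloor(1-\epsilon)\rho/4\rfloor$.

\noindent\textbf{Case 1:} $j=0$. The identity matrix has $m\ge s^2$ columns.

\noindent\textbf{Case 2:} $j\ge1$. Take $\eta=1/\lceil100/\epsilon\rceil$, $n=\lceil2(1+9\eta)s/\delta\rceil$ and $k=jn$. Theorem~\ref{thm:weight} gives $M\ge cs^{j+2}$ and $\delta_s\le2(1+9\eta)s/n\le\delta$. For large $s$, the number of rows is
\[
jn^2\le\frac{(1-\epsilon)\rho}4\cdot\frac{4(1+10\eta)^2s^2}{\delta^2}\le m .
\]
Append zero rows to reach exactly $m$.
\end{proof}

The running time is polynomial in the size of the matrix for each fixed $s$, and quasi-polynomial in general. With an exponent independent of $s$, one can still make the constant in the bound $O(s^2\log M)$ of \cite{porat} as small as desired.

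\begin{proposition}\label{prop:poly}
Let $b\ge3$ be odd, let $s$ be large in terms of $b$, and let $0<\delta<1$ and $j\ge1$. A binary matrix with $m\le16j(s/\delta)^2$ rows, $M=2^{j(b-1)/2}$ columns and $\delta_s\le\delta$ can be computed deterministically in time $(mM)^{O(b)}$.
\end{proposition}
\begin{proof}
Take $n=\lfloor4s/\delta\rfloor$ and $k=jn$. For $|T|\le b$, Lemma~\ref{lem:mgf} with $\theta=\ln2$ gives
\[
\ln\E\,2^{Y(T)}\le j\tbinom b2+O_b(j/n)\le j\tbinom b2\ln4 .
\]
Thus $\E\,2^{Y(T)-3j\binom b2}\le M^{-b}$. There are fewer than $M^b$ sets with $2\le|T|\le b$. Conditional expectations, used as above, give an array with $Y(T)\le3j\binom b2$ for all of them. Apply (\ref{eq:all}) with $a=3j$ and $A=3j\binom b2$. By (\ref{eq:rip}), $\delta_s\le(3s+3b^3)/n\le\delta$.
\end{proof}

\subsection{Column extension of Euler Square matrices in closed form}
When $n$ is large compared with $k$, no search is needed. Fix $j\ge1$, an integer $d\ge3j+3$ and a prime power $q\ge k>j$. The symbols are the $n=q^d$ vectors of $\F_q^d$. Choose $K,\Lambda\subseteq\F_q$ with $|K|=k$, $|\Lambda|=L$ and $0\in\Lambda$. Let
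\[
\mathbf u(X)=(X^{j+1},X^{j+2},\dots,X^{4j+3},0,\dots,0).
\]
The columns are indexed by the $Ln^{j+1}$ vector polynomials
\begin{equation}\label{eq:closed}
f(X)=a_f\,\mathbf u(X)+\sum_{e=0}^j\mathbf c_eX^e,\quad a_f\in\Lambda,\ \mathbf c_e\in\F_q^d,
\end{equation}
and the $k$-ad of $f$ is $(f(x))_{x\in K}$. The columns with $a_f=0$ form the matrix of a finite field Euler Square when $j=1$. For general $j$ they form the polynomial construction of \cite{devore,ges}.

Two distinct columns $f,g$ overlap in at most $j$ rows if $a_f=a_g$. Otherwise the first coordinate of $f-g$ has degree $j+1$, so they overlap in at most $j+1$ rows. Call them \emph{adjacent} if their overlap equals $j+1$. The following lemma shows that adjacent pairs do not cluster.

\begin{lemma}\label{lem:codeg}
Two distinct columns have at most $2(L-1)$ common neighbours.
\end{lemma}
\begin{proof}
Fix $f\ne g$ and $a\in\Lambda\setminus\{a_f,a_g\}$. It suffices to show that at most two common neighbours $h$ have $a_h=a$. Put $\alpha=a-a_f$ and $\beta=a-a_g$; both are nonzero.

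For a set $S\subseteq\F_q$ of size $j+1$, let $\mathcal I_S$ denote interpolation on $S$ by a polynomial of degree at most $j$. Let $\ell_{S,x}$ be the interpolant of the indicator function of $x$. It is zero if $x\notin S$. Otherwise its roots are exactly the points of $S\setminus\{x\}$.

Let $h$ agree with $f$ on $S$ and with $g$ on $S'$, where $|S|=|S'|=j+1$. Then
\begin{equation}\label{eq:h}
h=f+\alpha(\mathbf u-\mathcal I_S\mathbf u)=g+\beta(\mathbf u-\mathcal I_{S'}\mathbf u).
\end{equation}
By (\ref{eq:h}), the polynomial $(\alpha\mathcal I_S-\beta\mathcal I_{S'})X^e$ does not depend on $h$ for $j<e\le4j+3$. For $e\le j$ it equals $(\alpha-\beta)X^e$, so the same is true. Two choices of $h$ involve at most $4j+4$ interpolation points, and on these points any function agrees with a polynomial of degree at most $4j+3$. Hence, for each $x\in\F_q$,
\[
W_x=\alpha\ell_{S,x}-\beta\ell_{S',x}
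\]
does not depend on $h$. The value $W_x(x)$ lies in $\{\alpha,-\beta\}$ if $x\in S\triangle S'$, and in the disjoint set $\{0,\alpha-\beta\}$ otherwise. So $S\triangle S'$ does not depend on $h$ either.

\noindent\textbf{Case 1:} $S=S'$. Then $\alpha\ne\beta$ by (\ref{eq:h}), because $f\ne g$. Thus $S=\{x:W_x(x)\ne0\}$, and (\ref{eq:h}) determines $h$.

\noindent\textbf{Case 2:} $S\ne S'$. Fix $x\in S\triangle S'$. The set consisting of $x$ and the roots of $W_x$ equals $S$ or $S'$. Each alternative determines $h$ through (\ref{eq:h}).
\end{proof}

\begin{theorem}\label{thm:ext}
The $nk\times Ln^{j+1}$ matrix defined by (\ref{eq:closed}) satisfies, for every $s$,
\[
\delta_s\le\frac{j(s-1)+\sqrt{(2L-1)(s-1)}}k .
\]
Consequently, let $k>j\ge1$, $0<\epsilon\le1$ and $m\ge k(2k)^{3j+3}$. Then there is an explicit binary matrix with $m$ rows, column weight $k$ and
\[
M\ge c_j\,\epsilon^2k\,(m/k)^{j+1},
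\]
such that $\delta_s\le j(s-1)/k+\epsilon$ for all $s\le k$. Here $c_j>0$ depends only on $j$.
\end{theorem}
\begin{proof}
Let $T$ be a set of at most $s$ columns, with adjacency matrix $G$. By Lemma~\ref{lem:codeg}, every row sum of $G^2$ is at most $(s-1)+2(L-1)(s-1)$. So $\|G\|^2\le(2L-1)(s-1)$. The matrix of overlaps of distinct columns of $T$ is nonnegative. It is bounded entrywise by $G$ plus the matrix with zero diagonal and all other entries equal to $j$. Its spectral norm is therefore at most $j(s-1)+\|G\|$, which proves the first claim.

For the second, let $d=3j+3$ and $y=(m/k)^{1/d}\ge2k$. Let $q$ be the power of $2$ in $(y/2,y]$. Then $q>k$ and $2^{-d}m/k<n\le m/k$. Take $L=\lceil\epsilon^2k/4\rceil$ and append zero rows. If $L=1$, no columns are adjacent and $G=0$. If $L\ge2$, then $2L\le\epsilon^2k$, so the square root is at most $\epsilon k$.
\end{proof}

\noindent{\bf Remark 1:} The factor $k$ is best possible. Suppose that a binary matrix of column weight $k>j$ has $\delta_s<(j+1)(s-1)/k$ for some $s\le k$. Testing the RIP on the sum of $s$ columns shows that any $j+1$ rows lie together in fewer than $s$ columns. Double counting gives
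\[
M\le(s-1)\binom m{j+1}\Big/\binom k{j+1}=O_j\big(k(m/k)^{j+1}\big).
\]
For $j=1$ the right order is thus $m^2/k$. The order $m^2/k^2$, shown to be optimal in \cite{naidu}, is the limit when every overlap must be at most $1$.

\section{Maximum possible column size}\label{sec:4}
We now bound $M^*(m,s,\delta)$ from above. The argument combines S. Johnson's shortening and counting \cite{johnson} with the tests on flat vectors used in \cite{chandar,nn}.

Put $\sigma=\delta/(s-1)$ and suppose that $\delta_s(\Phi)\le\delta$. Applying the RIP to the sum of $s$ columns of $\Phi_0$ shows that
\begin{itemize}
\item[(C)] among any $s$ columns of $\Phi_0$, the average inner product of distinct columns is at most $\sigma$.
\end{itemize}
By averaging over subsets, the same holds for any $N\ge s$ columns. Their mean $\nu$ therefore satisfies
\begin{equation}\label{eq:mean}
\|\nu\|_2^2\le\sigma+1/N .
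\end{equation}

\begin{lemma}\label{lem:common}
Let $\Phi$ be binary with $\delta_s(\Phi)\le\delta$. Suppose that $N\ge s$ columns all contain the same $J$ rows, and put $t=2\sqrt{J/m}$. Then $\sigma+1/N\ge t/(1+t)$.
\end{lemma}
\begin{proof}
Let $k_u$ be the weight of column $u$. Let $\alpha$ and $\beta$ be the means of $k_u^{-1/2}$ and $k_u^{1/2}$ over the $N$ columns. The Cauchy--Schwarz inequality gives $\alpha\beta\ge1$. The vector $\nu$ equals $\alpha$ in the $J$ common rows, and its other entries sum to $\beta-J\alpha$. Hence
\begin{align*}
\|\nu\|_2^2&\ge J\alpha^2+\frac{(\beta-J\alpha)^2}m\ge t\alpha(\beta-J\alpha)\\
&\ge t(1-J\alpha^2)\ge t(1-\|\nu\|_2^2).
\end{align*}
So $\|\nu\|_2^2\ge t/(1+t)$, and (\ref{eq:mean}) finishes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
For $\delta,\epsilon\in(0,1)$ there are $C$ and $s_0$ such that, for all $s\ge s_0$ and all $m$,
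\[
M^*(m,s,\delta)\le(Cs)^{\lfloor(1+\epsilon)\rho/4\rfloor+2}.
\]
\end{theorem}
\begin{proof}
Let $\Phi$ be binary with $m$ rows and $\delta_s(\Phi)\le\delta$. Put $J=\lfloor(1+\epsilon)\rho/4\rfloor+1$. Then $t=2\sqrt{J/m}>(1+\epsilon/3)\delta/s$. For large $s$ it follows that $\sigma^2m\le4J$ and
\[
\frac t{1+t}-\sigma\ge\frac{\epsilon\delta}{4s}.
\]
By Lemma~\ref{lem:common}, any $J$ rows lie together in at most $D=4s/(\epsilon\delta)$ columns. Note that $D>s$.

Give a column of weight $k$ the \emph{level} $l=\min\{J,\lfloor\sigma k\rfloor+1\}$. Then $l\le k$, since $\sigma<1$. If $l<J$, two columns of level $l$ that share $l$ rows have normalized inner product greater than $\sigma$. By (C), fewer than $s$ columns of level $l$ can contain the same $l$ rows. Thus, for every $l\le J$, any $l$ rows lie together in at most $D$ columns of level $l$.

\noindent\textbf{Case 1:} $l\ge2$. A column of level $l$ has weight $k\ge(l-1)/\sigma\ge l/(2\sigma)$. It therefore contains $\binom kl\ge(k/l)^l\ge(2\sigma)^{-l}$ sets of $l$ rows. By double counting, the levels $2,\dots,J$ together have at most
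\[
\sum_{l=2}^JD\binom ml(2\sigma)^l\le D\sigma^{-J}\sum_{l\ge0}\frac{(2\sigma^2m)^l}{l!}\le D\Big(\frac{e^8}\sigma\Big)^J
\]
columns.

\noindent\textbf{Case 2:} $l=1$. Any $s$ columns of $\Phi_0$ form a matrix of squared spectral norm at most $2$. So the squares of any $s$ entries in one row sum to at most $2$. Each row lies in at most $D$ columns of level $1$. Summing the squared entries of these unit columns row by row shows that their number is at most $2m\lceil D/s\rceil\le8J\sigma^{-2}\lceil D/s\rceil$.

Since $D$ and $1/\sigma$ are $O_{\delta,\epsilon}(s)$ and $J\ge1$, the two counts add up to at most $(Cs)^{J+1}$.
\end{proof}

Taking $\epsilon$ small in Theorems~\ref{thm:main} and~\ref{thm:upper} gives the following description.

\begin{corollary}\label{cor:sharp}
Fix $\delta\in(0,1)$ and let $s\to\infty$.
\begin{enumerate}
\item If $\rho$ tends to a number $\rho_0>1$ that is not a multiple of $4$, then
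\[
M^*(m,s,\delta)=\Theta\big(s^{\lfloor\rho_0/4\rfloor+2}\big)=\Theta\big(m^{1+\frac12\lfloor\rho_0/4\rfloor}\big).
\]
\item If $\log M/\log s\to\infty$, then the least row size of a binary matrix with $M$ columns and $\delta_s\le\delta$ is
\[
(4+o(1))\,\frac{s^2}{\delta^2}\,\frac{\log M}{\log s}.
\]
\end{enumerate}
\end{corollary}

\noindent{\bf Remark 2:} Arbitrary nonnegative entries can improve the exponent by at most a constant factor. This follows from the pigeonhole method of \cite{nn}. Let $\Phi$ have nonnegative unit columns and $\delta_s(\Phi)\le\delta$, with $s$ large and $M\ge\max\{s,1/\sigma\}$. By (\ref{eq:mean}), the mean $l_1$ norm of the columns is at most $\sqrt{2\sigma m}$. So at least half of the columns $\phi$ have $\|\phi\|_1^2\le8\sigma m$.

Let $\phi'$ keep the $J=\lceil128\sigma^2m\rceil$ largest entries of such a column, and put $v=\|\phi'\|_2^2$. Then $1-v\le\sqrt{v/J}\,\|\phi\|_1$, so $v\ge\min\{1/2,J/(32\sigma m)\}\ge4\sigma$. Classify these columns by the $J$ positions kept, and by the point nearest to $\phi'/\|\phi'\|_2$ in a $\frac12$-net of size at most $5^J$ of the unit sphere. Two columns in one class have inner product at least $2\sigma$, so by (C) each class has fewer than $s$ members. Hence $M\le2s\binom mJ5^J\le2s\,\sigma^{-2J}$. For fixed $\delta$ and $\rho\ge1$, this is $s^{O(\rho)}$.

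\section{Comparison with existing constructions}\label{sec:5}
An Euler Square matrix is guaranteed to have $\delta_s\le\delta$ when $k\ge(s-1)/\delta$. The main theorem of \cite{naidu} then gives $O(\rho^2s^2)$ columns, for those $m$ whose factorization supplies such a $k$. Theorem~\ref{thm:upper} shows that the exponent $2$ cannot be improved for fixed $\rho<4$. For every fixed $\rho>4$, Theorem~\ref{thm:main} gains a factor of order at least $s$, and the exponent of the gain grows linearly with $\rho$.

DeVore's matrices reach column size of order $s^{j+2}$ with polynomials of degree $j+1$, and their guarantee needs $\rho\approx(j+1)^2$. The true threshold is $\rho=4j$. The two agree only for $j=1$, as Table~\ref{tab:1} illustrates. The Gilbert--Varshamov codes of \cite{porat} need $\rho$ of order $j\log s$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Order of column size & $m^{3/2}$ & $m^2$ & $m^3$ & $m^6$ & $m^{1+j/2}$\\ \hline
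Polynomials \cite{devore,ges} & $4$ & $9$ & $25$ & $121$ & $(j+1)^2$\\
Present work (optimal) & $4$ & $8$ & $16$ & $40$ & $4j$\\ \hline
\end{tabular}
\caption{Limiting value of $\rho=m\delta^2/s^2$, as $s\to\infty$, above which the given column size is guaranteed.}
\label{tab:1}
\end{table}

In terms of row size, Corollary~\ref{cor:sharp} improves (\ref{eq:old}) by a factor of order $\min\{\log s,\log M/\log s\}$. It also identifies the dependence on $M$ that is missing from the lower bound of \cite{chandar}. At a prescribed small column weight $k$, Theorem~\ref{thm:ext} exceeds the column sizes of \cite{naidu,ges} by a factor of order $k$, for any fixed slack $\epsilon$.

The earlier matrices keep some advantages. Those of \cite{naidu,devore,ges} are given by formulas throughout their range, whereas Theorem~\ref{thm:main} uses a search. They are also useful at small sizes, whereas our constants are not optimized and our comparison is asymptotic.

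\section{Concluding Remarks}\label{sec:6}
We have replaced the pairwise condition of Euler Squares by a condition on average overlaps. This gives binary RIP matrices for all row sizes $m\ge(s/\delta)^2$, and a counting argument shows that the exponent of their column size is optimal. For small column weights, the optimal order is attained by a closed formula.

Three questions remain open. We do not know how to attain Theorem~\ref{thm:main} in time polynomial in the matrix size uniformly in $s$. We have not determined the order of $M^*$ when $\rho$ tends to a multiple of $4$. Finally, our improvement concerns the RIP, and it does not narrow the known gap for coherence.

\end{document}
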